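# Sharp Existence Thresholds for Deterministic Equilibrium Portfolios under Time-Variant Probability Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strict equilibrium strategies for an agent with CRRA rank-dependent utility and time-variant probability weighting, in a constant-coefficient market with Sharpe ratio $\theta>0$. Let $b(\tau)$ be the agent's first-order risk aversion at time to maturity $\tau$. When $b>0$ and the second-order risk aversion stays between positive constants near maturity, we give a necessary and sufficient condition for a non-zero equilibrium to exist. If also $\liminf_{\tau\downarrow0}b(\tau)/\sqrt\tau>0$, the condition is an explicit integral test. For relative risk aversion at least one, we extend the characterization to $b$ of either sign under a $1/3$-Hölder condition in time. Examples show that neither the exponent nor the constant in that condition can be improved. Finally, for logarithmic utility or probit weighting, with positive risk aversion of both orders, only the maximal equilibrium can be optimal at all times. It is so if $b(\tau)/\sqrt\tau$ is nonincreasing. A non-zero maximal equilibrium is not so if this ratio is nondecreasing, non-constant and bounded away from zero.

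## 1 Introduction

The rank-dependent utility (RDU) of Quiggin (1982) applies a weighting function to probabilities. In a dynamic portfolio problem the weighting causes time inconsistency. Following Strotz (1955) and Ekeland and Lazrak (2006), one then looks for an equilibrium among the agent's successive selves.

Hu, Jin, and Zhou (2021) construct such equilibria in a complete market from the positive solutions to a singular ordinary differential equation (ODE). Wei, Xia, and Zhao (2024), hereafter WXZ, study incomplete markets and constant-relative-risk-aversion (CRRA) utility $x^\gamma/\gamma$. They characterize the deterministic strict equilibrium strategies (DSESes) by a related ODE. Their journal version treats convex portfolio constraints; our comparisons and statement numbers refer to the arXiv version of September 2024.

When the weighting varies with time, the key quantity is $b(\tau)$, the premium per unit of standard deviation that the agent demands for a small Gaussian risk at time to maturity $\tau$. It measures first-order risk aversion in the sense of Segal and Spivak (1990). Both papers obtain a positive solution when

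$$b\ge0\quad\text{and}\quad\limsup_{\tau\downarrow0}\frac{b(\tau)}{\theta\sqrt\tau}<1,\tag{1.1}$$

where $\theta$ is the Sharpe ratio. WXZ restrict attention to $\gamma\le0$. Under technical conditions, they also show that only the zero strategy survives if $\inf b>0$, and that there is no DSES if $\liminf_{\tau\downarrow0}b(\tau)<0$. This paper determines how far these results, and their results on equilibrium selection, can be extended. It has three parts.

The first part (Section 3) treats $b>0$ and any $\gamma$ for which the second-order risk aversion stays between positive constants near maturity. We replace (1.1) by a necessary and sufficient condition. When $\liminf_{\tau\downarrow0}b(\tau)/\sqrt\tau>0$, it reads

$$\int_0^T\exp\left(-\frac{\theta^2}2\int_\tau^T\frac{ds}{b(s)^2}\right)\frac{d\tau}{\tau^{3/2}}<\infty.\tag{1.2}$$

Without that lower bound on $b$, (1.2) remains necessary but is no longer sufficient. The constant $1$ in (1.1) cannot be raised, and the true boundary involves iterated logarithms of every order.

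The second part (Section 4) treats cases in which the second-order equilibrium condition can fail.

- For $\gamma\le0$ and bounded second-order risk aversion near maturity, we characterize existence for $b$ of either sign, under a $1/3$-Hölder condition in time.
- That condition is sharp. There is a weighting with no DSES at the critical Hölder constant. At every exponent below $1/3$, there is one for which the equilibrium condition cannot even hold at almost every time.
- For $\gamma>0$, the second-order risk aversion may stay between negative constants near maturity. With $b>0$ and the same Hölder condition, a non-zero DSES then exists exactly when $\liminf_{\tau\downarrow0}b(\tau)=0$.

The third part (Section 5) concerns optimal equilibria, for logarithmic utility or probit weighting with positive risk aversion of both orders. WXZ give a sufficient condition for the maximal DSES to be optimal at all times, and verify it for $b=\frac\theta2\sqrt\tau$. We show that no other DSES can have this property. We also show that the square-root profiles $b=\beta\sqrt\tau$, $0<\beta<\theta$, lie on the boundary of the set of weightings for which the maximal DSES has it.

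Several other works are related. Liang, Wang, Xia, and Yuan (2024) obtain non-participation under disappointment aversion. Liang, Wang, and Xia (2024) solve a general equilibrium equation under a Lipschitz condition, which excludes the singularities studied here. Cheng, Liang, Wang, and Xia (2025) classify deterministic equilibria under random risk aversion. Their ODE is separable, and an optimal equilibrium, when it exists, is optimal at all times. Both features fail in our model. Optimal equilibria were studied earlier for stopping problems; see Huang and Zhou (2020). Our Hölder threshold is modeled on the $1/2$-Hölder threshold for the Loewner equation, due to Marshall and Rohde (2005) and, with the sharp constant, to Lind (2005). We use none of their results.

Section 2 sets up the model, Sections 3–5 contain the three parts, and Section 6 concludes. The appendices collect the estimates for the ODE.

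## 2 Problem Formulation

### 2.1 Market and Preferences

There is a bond with interest rate $r$, and there are $n$ stocks driven by a $d$-dimensional Brownian motion $W$, with $n\le d$. The excess return vector $\mu\neq0$ and the volatility matrix $\sigma$ are constant, and $\sigma\sigma^\top$ is positive definite. Put

$$\pi^M=(\sigma\sigma^\top)^{-1}\mu,\qquad\theta=\sqrt{\mu^\top\pi^M}>0.$$

Let $\mathcal D$ be the set of deterministic, right-continuous, square-integrable functions $\pi:[0,T)\to\mathbb R^n$. The wealth under the portfolio proportions $\pi$ satisfies $dX/X=(r+\pi^\top\mu)\,dt+\pi^\top\sigma\,dW$.

Let $U(x)=x^\gamma/\gamma$ for $\gamma\ne0$ and $U(x)=\log x$ for $\gamma=0$. With wealth $x$ at time $t$, the agent's RDU is

$$J(t,x;\pi)=\int_0^1U\big(Q^t(1-p)\big)\,w(t,dp),$$

where $Q^t$ is the conditional quantile function of $X(T)$ and $w(t,\cdot)$ is the weighting function. With $\Phi$ the standard normal distribution function, define

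$$h(t,x)=\int_0^1e^{x\Phi^{-1}(p)}\,w(t,dp).$$

The following assumption is in force throughout.

**Assumption 2.1.** Each $w(t,\cdot)$ is an increasing bijection of $[0,1]$ and is $C^1$ on $(0,1)$. Its derivative is at most $c_t[p^{\alpha_t}+(1-p)^{\alpha_t}]$ for some $c_t>0$ and $\alpha_t\in(-1,0)$. The functions $h,h_x,h_{xx}$ are continuous on $[0,T)\times\mathbb R$.

The growth bound makes $h(t,\cdot)$ a finite moment generating function (WXZ, Lemma A.1). It is therefore smooth and log-convex.

**Definition 2.2.** A strategy $\pi\in\mathcal D$ satisfies the *equilibrium condition at $t$* if, for all $x>0$ and $\kappa\in\mathbb R^n\setminus\{0\}$,

$$\limsup_{\varepsilon\downarrow0}\frac{J(t,x;\pi+\kappa\mathbf 1_{[t,t+\varepsilon)})-J(t,x;\pi)}{\varepsilon}<0.$$

It is a *DSES* if this holds at every $t\in[0,T)$.

WXZ allow bounded $\mathcal F_t$-measurable $\kappa$. This makes no difference, since such a $\kappa$ is constant given $\mathcal F_t$.

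### 2.2 The Equilibrium Equation

From now on we use the time to maturity $\tau=T-t\in(0,T]$. Define

$$D(\tau,z)=z+\frac{h_x(T-\tau,-\gamma z)}{h(T-\tau,-\gamma z)},\qquad b(\tau)=D(\tau,0)=h_x(T-\tau,0).$$

For $\pi\in\mathcal D$, let $z(\tau)=\big(\int_{T-\tau}^T|\sigma^\top\pi|^2ds\big)^{1/2}$. Terminal wealth is conditionally lognormal, so $J(t,x;\pi)=U(xe^{r\tau+C(\tau)})$ with

$$C(\tau)=\int_{T-\tau}^T\pi(s)^\top\mu\,ds-\int_0^{z(\tau)}D(\tau,v)\,dv.\tag{2.1}$$

Thus $b$ measures first-order risk aversion, and $D_z=1-\gamma(\log h)_{xx}$ measures second-order risk aversion. Consider the ODE

$$(\log z)'=\frac{\theta^2}{2D(\tau,z)^2}\quad\text{in}\quad\mathcal O=\{(\tau,z):0<\tau\le T,\ z>0,\ D(\tau,z)>0\}.\tag{2.2}$$

A *solution* always has its graph in $\mathcal O$, where local uniqueness and continuous dependence hold. A *positive solution* is a solution on $(0,T]$ with $z(0+)=0$.

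The next proposition is essentially Propositions 4.2 and 4.3 of WXZ. We include the short proof.

**Proposition 2.3.** *The equilibrium condition holds at $t=T-\tau$ if and only if*

$$D(\tau,z(\tau))>0\quad\text{and}\quad\pi(t)=\frac{z(\tau)}{D(\tau,z(\tau))}\,\pi^M.\tag{2.3}$$

*Hence $0$ is a DSES if and only if $b>0$ on $(0,T]$. The non-zero DSESes correspond one-to-one, through (2.3), to the positive solutions of (2.2).*

*Proof.* If $z(\tau)>0$, the derivative of (2.1) under the perturbation is

$$\kappa^\top\mu-\frac{D}{2z}\,(2\pi(t)+\kappa)^\top\sigma\sigma^\top\kappa.$$

It is negative for all $\kappa\ne0$ exactly when (2.3) holds. If $z(\tau)=0$, then $\pi=0$ on $[t,T)$, and the increment of (2.1) is

$$-b(\tau)|\sigma^\top\kappa|\sqrt\varepsilon+\varepsilon\Big(\kappa^\top\mu-\tfrac12D_z(\tau,0)|\sigma^\top\kappa|^2\Big)+o(\varepsilon).$$

Since $\mu\ne0$, the condition holds exactly when $b(\tau)>0$, which is again (2.3).

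For a DSES, $g(\tau)=D(\tau,z(\tau))$ is continuous and positive, and $(z^2)'=\theta^2z^2/g^2$. So $z$ is either identically zero or a positive solution. Conversely, a positive solution defines through (2.3) a continuous strategy with $\int_{T-\tau}^T|\sigma^\top\pi|^2ds=z(\tau)^2$. This strategy is a DSES. ∎

We distinguish two regimes. In each, there are constants $\tau_0\in(0,T]$, $z_0>0$ and $0<a_0\le a_1$ such that the stated bound holds on $\mathcal Q=(0,\tau_0]\times[0,z_0]$:

$$\textbf{(A+)}\quad a_0\le D_z\le a_1,\qquad\qquad\textbf{(A−)}\quad-a_1\le D_z\le-a_0.$$

If $\gamma\le0$, then $D_z\ge1$ everywhere. Condition (A+) is automatic for $\gamma=0$. For $\gamma<0$ it follows from the bound on $h_{xx}$ in Assumption 4.7(iv) of WXZ, because $b^2\le h_{xx}(t,0)$ and $h\ge e^{bx}$. If $h,h_x,h_{xx}$ extend continuously to $t=T$, one of the two regimes holds unless $\gamma(\log h)_{xx}(T,0)=1$.

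**Example 2.4 (Probit weighting).** For $\lambda>0$ and any continuous $b:(0,T]\to\mathbb R$, let

$$w(t,p)=\Phi\left(\frac{\Phi^{-1}(p)-b(T-t)}\lambda\right).$$

By Example 3.6 of WXZ, Assumption 2.1 holds and $h(t,x)=e^{b(T-t)x+\lambda^2x^2/2}$. So every continuous $b$ occurs, and

$$D(\tau,z)=b(\tau)+az\tag{2.4}$$

with $a=1-\gamma\lambda^2$. For $\gamma=0$, (2.4) holds with $a=1$ for every weighting. When (2.4) holds with $a>0$, the function $az$ solves (2.2) with $a$ replaced by $1$. ◊

## 3 An Integral Test for Participation

For a continuous $c:(0,T]\to(0,\infty)$, let

$$E_c(\tau)=\exp\left(-\frac{\theta^2}2\int_\tau^T\frac{ds}{c(s)^2}\right),\qquad I(c)=\int_0^T\frac{E_c}{c^3}\,d\tau,\qquad K(c)=\int_0^T\frac{E_c}{\tau^{3/2}}\,d\tau.$$

Let $\mathcal P$ be the set of such $c$ with $E_c(0+)=0$ and $I(c)<\infty$. Membership depends only on the values of $c$ near $0$. We say that $b$ *has a majorant in $\mathcal P$* if some $c\in\mathcal P$ satisfies $c\ge b$ near $0$.

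**Lemma 3.1.** *If $c\in\mathcal P$, then $K(c)\le\theta^3I(c)$. Conversely, if $K(c)<\infty$ and $\liminf_{\tau\downarrow0}c(\tau)/\sqrt\tau>0$, then $c\in\mathcal P$.*

*Proof.* Let $c\in\mathcal P$ and $F=E_c^{2/3}$. Then $F(0+)=0$ and $F'=\theta^2F/(3c^2)$. Hardy's inequality with exponent $3/2$ (Hardy, Littlewood, and Pólya, 1952, Theorem 327) gives

$$K(c)=\int_0^T(F/\tau)^{3/2}d\tau\le3^{3/2}\int_0^T(F')^{3/2}d\tau=\theta^3I(c).$$

For the converse, $K(c)<\infty$ forces $E_c(0+)=0$, and $c^{-3}$ is at most a constant times $\tau^{-3/2}$. ∎

The following theorem is the main result of this section.

**Theorem 3.2.** *Let $\gamma\in\mathbb R$. Suppose that (A+) holds and $b>0$ on $(0,T]$. The following are equivalent:*

*(i) there is a non-zero DSES;*

*(ii) for every sufficiently small $\eta>0$, there is a DSES with $z(T)=\eta$;*

*(iii) $b$ has a majorant in $\mathcal P$.*

*They imply $K(b)<\infty$. If $\liminf_{\tau\downarrow0}b(\tau)/\sqrt\tau>0$, they are equivalent to $K(b)<\infty$.*

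*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Lemma A.1.

Assume (iii), with majorant $c$. Decrease $\tau_0$ so that $c\ge b$ on $(0,\tau_0]$. We have $D\ge b$ on $\mathcal Q$. By compactness of $[\tau_0,T]$, there is $z_1\in(0,z_0]$ such that $D\ge b/2$ on $(0,T]\times[0,z_1]$.

For $0<\eta\le z_1$, solve (2.2) backward from $z(T)=\eta$. Since $0<(\log z)'\le2\theta^2/b^2$, the solution exists on $(0,T]$ and takes values in $(0,\eta]$. Lemma A.2 gives

$$\frac{E_c(\tau)}{z(\tau)}\ge\frac{E_c(\tau_0)}\eta-\theta^2a_1I(c),\qquad0<\tau\le\tau_0.$$

For small $\eta$ the right side is positive. Then $z=O(E_c)$, so $z(0+)=0$. This proves (ii).

If $c\ge b$ near $0$, then $E_b=O(E_c)$. The last two assertions now follow from Lemma 3.1. ∎

Within regime (A+), participation therefore depends only on $\theta$ and on $b$ near maturity. It does not depend on $\gamma$.

**Example 3.3.** Assume (A+) and $b>0$. The formulas below need only hold near $\tau=0$.

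(i) Let $b=\beta\tau^\alpha$. A non-zero DSES exists if and only if $\alpha>1/2$, or $\alpha=1/2$ and $\beta<\theta$. For $\alpha\le1/2$ use the test $K(b)<\infty$. For $\alpha>1/2$ use the majorant $\frac\theta2\sqrt\tau$.

(ii) Let $L_1=\log(1/\tau)$ and $L_{j+1}=\log L_j$. For $k\ge1$ and $p\in\mathbb R$, suppose that

$$\frac{\theta^2\tau}{b(\tau)^2}=1+\sum_{j=1}^{k-1}\frac2{L_1\cdots L_j}+\frac{2p}{L_1\cdots L_k}.$$

Then $E_b$ is a constant multiple of $\sqrt\tau/(L_1\cdots L_{k-1}L_k^p)$. A non-zero DSES exists if and only if $p>1$.

(iii) Let $\theta^2\tau/b(\tau)^2=\varphi(\log(1/\tau))$, where $\varphi$ is continuous, positive and periodic with mean $\bar\varphi$. Then $E_b\asymp\tau^{\bar\varphi/2}$, and a non-zero DSES exists if and only if $\bar\varphi>1$. So participation is possible with the upper limit in (1.1) arbitrarily large. ◊

Case (ii) separates equilibrium from commitment. Under (2.4) with $a>0$, the Cauchy–Schwarz inequality gives

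$$C(\tau)\le(\theta\sqrt\tau-b)z-az^2/2,$$

with equality for constant nonnegative multiples of $\pi^M$. A self who could commit to a deterministic plan would thus hold stock exactly when $b(\tau)<\theta\sqrt\tau$. Take $k=p=1$, and extend $b$ so that this inequality holds throughout. Then every self would hold stock under commitment, yet $0$ is the only DSES.

The lower bound on $b$ in the last sentence of Theorem 3.2 cannot be removed.

**Example 3.4.** Let $\gamma=0$ and $s_j=2^{-j}T$. Start with $b=2\theta\sqrt\tau$ and modify it successively for $j=1,2,\dots$ as follows. Put $\ell_j=s_{j+1}E_b(s_j)^2$ and $N_j=[s_j-\ell_j,s_j]$. Lower $b$ inside $N_j$, keeping it continuous and positive, until $E_b(s_j-\ell_j)\le s_{j+2}$. The resulting $b$ has $E_b(\tau)\le\tau$ near $0$, so $K(b)<\infty$.

Suppose that $z$ is a positive solution, and let $y=z^2$. Then $y'\le\theta^2$ everywhere, and $y'\le y/(4\tau)$ outside $\bigcup_jN_j$. Integrating $(\tau^{-1/4}y)'$ from $0$ gives

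$$y(s_j)\le\theta^2s_j^{1/4}\sum_{i\ge j}\ell_i\,s_{i+1}^{-1/4}=O\big(s_jE_b(s_j)^2\big).$$

Since $z/E_b$ is nonincreasing, $y(T)\le y(s_j)/E_b(s_j)^2\to0$. This contradiction shows that $0$ is the only DSES. ◊

**Remark 3.5.** For a constant market price of risk, the ODE of Hu, Jin, and Zhou (2021) is (2.2) with $D(\tau,z)=(\log h)_x(T-\tau,z)$. Our proof uses only (A+) and the continuity of $D$ and $D_z$. It therefore also decides the existence of positive solutions to that ODE, when $b>0$ and $(\log h)_{xx}$ lies between positive constants near $(T,0)$.

## 4 The Second-Order Condition

When $b$ takes negative values, or when $\gamma>0$, a solution may reach the set $\{D=0\}$, where (2.3) fails. The following assumption prevents this in the cases considered below.

**Assumption 4.1.** At every $(\tau,z)\in(0,T]\times(0,\infty)$ with $D(\tau,z)=0$ and $D_z(\tau,z)\ne0$,

$$\limsup_{s\to\tau}\frac{D(s,z)}{|s-\tau|^{1/3}}<\frac32\big(3\theta^2z\,|D_z(\tau,z)|\big)^{1/3}.\tag{4.1}$$

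It holds if, for each $x$, the functions $h(\cdot,x)$ and $h_x(\cdot,x)$ are locally Hölder continuous on $[0,T)$ with an exponent above $1/3$. It is vacuous when $\gamma\le0$ and $b\ge0$.

### 4.1 First-Order Risk Aversion of Either Sign ($\gamma\le0$)

**Theorem 4.2.** *Let $\gamma\le0$, and suppose that (A+) and Assumption 4.1 hold. A non-zero DSES exists if and only if $\liminf_{\tau\downarrow0}b(\tau)\ge0$ and at least one of the following holds:*

*(a) $b<0$ at points accumulating at $0$;*

*(b) $b$ has a majorant in $\mathcal P$.*

*If $b\le0$ near $0$, $b(0+)=0$, and $D_{zz}$ is bounded on $\mathcal Q$, then there is exactly one DSES.*

*Proof.* Along a positive solution we have $0<D\le b+a_1z$ near $0$, so $\liminf b\ge0$. If (a) fails, then $b\ge0$ near $0$ and Lemma A.1 gives (b). This proves necessity.

For sufficiency, let $M(\tau)=\sup_{0<s\le\tau}\max\{-b(s),0\}$. This is finite, and $M(0+)=0$. Take $s_j\downarrow0$. Put $\varepsilon_j=s_j$ in case (a), and $\varepsilon_j=E_c(s_j)$ in case (b), where $c$ is the majorant.

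Since $D\ge z+b$, the point $(s_j,\,2M(s_j)+\varepsilon_j)$ lies in $\mathcal O$. By Lemma B.2, the solution $z_j$ starting there exists on $[s_j,T]$. By (B.1) and Helly's theorem, a subsequence converges pointwise on $(0,T]$ to a nondecreasing function $z$ with

$$z(\tau)^2\le4M(\tau)^2+4\theta^2\tau,\qquad D(\tau,z(\tau))\ge0.$$

In particular, $z(0+)=0$.

We next show that $z>0$. In case (a), the inequality $D(\tau,z(\tau))\ge0$ forces $z(\tau)>0$ wherever $b(\tau)<0$, and monotonicity does the rest. In case (b), suppose that $z(\tau)=0$ for some small $\tau$. Then $z_j\le z_0$ on $[s_j,\tau]$ for large $j$ in the subsequence. Lemma A.2 gives $E_c(\tau)/z_j(\tau)\le1+\theta^2a_1I(c)$, a contradiction.

By Fatou's lemma, for each $s>0$,

$$\int_s^T\frac{\theta^2\,d\tau}{2D(\tau,z(\tau))^2}\le\log\frac{z(T)}{z(s)}<\infty.$$

So $(s,z(s))\in\mathcal O$ for almost every $s$. For such $s$, the solution starting at $(s,z(s))$ exists on $[s,T]$ by Lemma B.2. It equals $z$ there by continuous dependence. Hence $z$ is a positive solution.

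Under the conditions of the last assertion, (b) holds with $c=\frac\theta2\sqrt\tau$, and $0$ is not a DSES. Uniqueness follows from Lemma A.3. ∎

### 4.2 Sharpness of the Hölder Condition

Write $[f]_{1/3}=\sup_{s\ne\tau}|f(s)-f(\tau)|/|s-\tau|^{1/3}$, where $s,\tau\in(0,T]$.

**Theorem 4.3.** *Let $\gamma\le0$. Consider probit weighting with $b\le0$ and $b(0+)=0$.*

*(i) If $[\,|b|^{2/3}]_{1/3}<(3\theta^2)^{1/3}$, there is exactly one DSES.*

*(ii) There is a monotone such $b$ with $[\,|b|^{2/3}]_{1/3}=(3\theta^2)^{1/3}$ for which there is no DSES.*

*(iii) For every $\alpha\in(0,1/3)$ and $\delta>0$, there is a monotone $\alpha$-Hölder such $b$, with $|b|\le\delta$, for which no $\pi\in\mathcal D$ satisfies the equilibrium condition at almost every time.*

*Proof.* By Example 2.4 we may take $a=1$.

(i) At a zero of $D$ with $z>0$ we have $z=|b(\tau)|$ and $D(s,z)=b(s)-b(\tau)$. The left side of (4.1) is then at most $\frac32|b(\tau)|^{1/3}[\,|b|^{2/3}]_{1/3}$. So Assumption 4.1 holds and Theorem 4.2 applies.

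(ii) Fix $\tau_*\in(0,T)$ and put

$$v(\tau)=\big(\max\{1-\tau/\tau_*,0\}\big)^{1/3},\qquad b=-\theta\sqrt{3\tau_*}\,(1-v)^{3/2}.$$

Then $|b|^{2/3}=(3\theta^2\tau_*)^{1/3}(1-v)$, which has the stated seminorm. Let $z=\theta\sqrt{3\tau_*(1-v)}$. On $(0,\tau_*)$ we have

$$D=b+z=vz>0,\qquad(z^2)'=\theta^2/v^2=\theta^2z^2/D^2.$$

So $z$ solves (2.2) there, with $z(0+)=0$. By Lemma A.3, any positive solution agrees with $z$ on $(0,\tau_*)$. It would then have $D=0$ at $\tau_*$, which is impossible. The zero strategy is not a DSES either, because $b<0$.

(iii) Take the self-similar Cantor set in $[0,\ell]\subset[0,T]$ with ratio $\rho=2^{-1/\alpha}<1/8$. For each $j\ge0$ it has $2^j$ gaps of length $(1-2\rho)\rho^j\ell$. Since $2\rho^{1/3}<1$, the sum over all gaps $G$ satisfies

$$S:=\sum_G|G|^{1/3}=C_\alpha\ell^{1/3}$$

with a finite constant $C_\alpha$. Let $\psi$ be the associated Cantor function, extended by $1$ after $\ell$. It is $\alpha$-Hölder. Put $b=-\delta\psi$.

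Suppose that (2.3) holds at almost every time. By continuity, $g:=z+b\ge0$ everywhere. In particular $z>0$ on $(0,T]$ and $z(\ell)\ge\delta$. The function $z$ is absolutely continuous on compact subsets of $(0,T]$, with $z'=\theta^2z/(2g^2)$ almost everywhere.

On a gap $G$ the function $b$ is constant, so $(g^3)'=\frac32\theta^2z$ almost everywhere. The increase of $z$ across $G$ equals that of $g$, and is therefore at most $\big(\frac32\theta^2z(\ell)|G|\big)^{1/3}$. The Cantor set is null, so summing over the gaps gives $z(\ell)\le\big(\frac32\theta^2z(\ell)\big)^{1/3}S$. Thus

$$\delta^2\le z(\ell)^2\le\tfrac32\theta^2C_\alpha^3\,\ell,$$

which is false for small $\ell$. ∎

In example (ii), the inequality (4.1) fails at a single point, where it is an equality.

### 4.3 Negative Second-Order Risk Aversion ($\gamma>0$)

Regime (A−) requires $\gamma>0$. It occurs for probit weighting with $\gamma\lambda^2>1$, which is compatible with a concave $U$ and an inverse-S shaped weighting. In this regime the square-root threshold disappears.

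**Theorem 4.4.** *Suppose that (A−) and Assumption 4.1 hold, and that $b>0$ on $(0,T]$. If $\liminf_{\tau\downarrow0}b(\tau)>0$, then $0$ is the only DSES. Otherwise, for every sufficiently small $\eta>0$, there is a DSES with $z(T)=\eta$.*

*Proof.* Let $\liminf b>0$. Along a positive solution, $D\ge b-a_1z$ would be bounded away from zero near $0$. Then $\log z$ would be bounded, which is impossible.

Now let $\liminf b=0$. For small $\eta\le z_0$ we have $D\ge b/2$ on $[\tau_0,T]\times[0,\eta]$. So the backward solution from $z(T)=\eta$ reaches $\tau_0$ and then stays in $\mathcal Q$.

Suppose that it ceases to exist at some $\tau_*>0$. By monotonicity it has a limit $z_*$ there, and either $z_*=0$ or $D(\tau_*,z_*)=0$. The first case is impossible, because $b(\tau_*)>0$ keeps $(\log z)'$ bounded. The second is excluded by Lemma B.1.

Hence $z$ exists on $(0,T]$. On $(0,\tau_0]$ we have $0<D\le b-a_0z$, so $z<b/a_0$. Since $z$ is monotone, $z(0+)=0$. ∎

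## 5 Optimal Equilibrium

Following WXZ, a DSES is *optimal* if it maximizes $J(0,x;\cdot)$ among all DSESes. It is *uniformly optimal* if it maximizes $J(t,x;\cdot)$ among them for every $t\in[0,T)$.

In this section we assume that (2.4) holds with $a>0$, that $b>0$ on $(0,T]$, and that a non-zero DSES exists. This includes logarithmic utility with any weighting that meets the last two conditions. Replacing $\pi$ by $a\pi$ reduces the problem to $a=1$ and multiplies $C$ by $a$, so we take $a=1$ in the proofs. For a DSES, put $u=\theta z/(z+b)\in[0,\theta)$. Then

$$(z^2)'=u^2,\qquad C(\tau)=\theta\int_0^\tau u\,ds-\frac{z(\tau)^2}2-b(\tau)z(\tau).$$

Let $z^\eta$ be the backward solution with $z^\eta(T)=\eta>0$, and let $z^0=0$. These functions exist on $(0,T]$, are strictly ordered, and depend continuously on $\eta$. We have $z^\eta(0+)=0$ if and only if $z^\eta\le\theta\sqrt\tau$ throughout, which is a closed condition on $\eta$. So the DSESes are indexed by an interval $\eta\in[0,\eta^*]$, as in WXZ. The one with $\eta=\eta^*$ is called *maximal*. By dominated convergence $C(T)$ is continuous in $\eta$, so an optimal DSES exists.

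For two DSESes $z_1<z_2$, write

$$\Delta=u_2-u_1>0,\qquad m=\frac{u_1+u_2}2,\qquad\omega=z_2^2-z_1^2,\qquad\hat u=\frac{\theta(z_1+z_2)}{z_1+z_2+2b}.$$

**Lemma 5.1.** *With $a=1$, we have $\omega'=2m\Delta$ and*

$$C_2(\tau)-C_1(\tau)=\frac\theta{\hat u(\tau)}\int_0^\tau\big(\hat u(\tau)-m(s)\big)\Delta(s)\,ds,\tag{5.1}$$

$$\hat u-m\ge\frac{1-z_1(T)/z_2(T)}{4\theta}\,\Delta\,u_2>0.\tag{5.2}$$

*Proof.* The first identity follows from $(z_i^2)'=u_i^2$. Since $\omega/2+b(z_2-z_1)=\theta\omega/(2\hat u)$, we get (5.1).

Using $u_i=\theta-\theta b/(z_i+b)$, a direct computation gives

$$\hat u-m=\frac{\Delta\,(z_2-z_1)}{2(z_1+z_2+2b)}\ge\frac{\Delta\,u_2}{4\theta}\Big(1-\frac{z_1}{z_2}\Big).$$

By (2.2), the ratio $z_1/z_2$ is nondecreasing. This proves (5.2). ∎

**Theorem 5.2.** *Under the assumptions of this section, let $\beta(\tau)=b(\tau)/\sqrt\tau$.*

*(i) For any two DSESes $z_1<z_2$, there are arbitrarily small $\tau$ with $C_2(\tau)>C_1(\tau)$. Hence only the maximal DSES can be uniformly optimal.*

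*(ii) If $\beta$ is nonincreasing, then $C_2>C_1$ on $(0,T]$ whenever $z_1<z_2$. The maximal DSES is uniformly optimal, and it is the only optimal DSES.*

*(iii) If $\beta$ is nondecreasing and non-constant, with $\beta(0+)>0$, then the maximal DSES is not optimal. Hence no DSES is uniformly optimal.*

*Proof.* (i) Suppose that $C_2\le C_1$ on $(0,s_0]$. Let $P(\tau)=\int_0^\tau\Delta\,ds$ and $\Lambda=\omega/(2P)$. The function $\Lambda$ is a weighted average of $m$, so $0<\Lambda\le\theta$. By (5.1), $\Lambda\ge\hat u$ on $(0,s_0]$. Hence

$$\Lambda'=(m-\Lambda)\frac\Delta P\le-(\hat u-m)\frac\Delta P<0.$$

It follows that $P=O(\omega)$ as $\tau\downarrow0$, and that $\int_0^{s_0}(\hat u-m)\Delta/P\,ds\le\theta$. Since $P$ is increasing, $\int_0^\tau(\hat u-m)\Delta\,ds=o(P(\tau))$. By (5.2),

$$\int_0^\tau\Delta^2u_2\,ds=o(\omega(\tau)).$$

Also $\int_0^\tau u_2^2\,ds=z_2^2=O(\omega)$, because $z_1/z_2\le z_1(T)/z_2(T)<1$. Hölder's inequality now yields

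$$\omega\le2\int_0^\tau\Delta\,u_2\le2\Big(\int_0^\tau\Delta^2u_2\Big)^{1/3}\Big(\int_0^\tau\Delta\Big)^{1/3}\Big(\int_0^\tau u_2^2\Big)^{1/3}=o(\omega),$$

a contradiction.

(ii) For a solution $z$, let $k=z/\sqrt\tau$. Then

$$2\tau k'=k\left(\frac{\theta^2}{(k+\beta)^2}-1\right),\qquad u=\frac{\theta k}{k+\beta}.\tag{5.3}$$

Suppose that a non-zero DSES has $k+\beta>\theta$ at some $s_0$. As $\tau$ decreases from $s_0$, neither $k$ nor $\beta$ decreases. So $\tau(\log k)'$ is bounded above by a negative constant on $(0,s_0]$, and $k(0+)=\infty$. This contradicts $k\le\theta$.

Hence $k+\beta\le\theta$ throughout. By (5.3), $k$ and $u$ are nondecreasing. Therefore $m(s)\le m(\tau)<\hat u(\tau)$ for $s\le\tau$, and (5.1) gives the claim.

(iii) Let $z_2$ be maximal. We first show that it satisfies $k+\beta\ge\theta$. Otherwise $k+\beta<\theta$ at some $s_0$, and the same is true of $z^\eta$ for some $\eta>\eta^*$. By (5.3), this inequality persists as $\tau$ decreases. Then $z^\eta(0+)=0$, contradicting maximality.

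So $k$ is nonincreasing, and $u_2$ is nonincreasing and non-constant. Choose $s_0\in(0,T)$ with $\varepsilon_0:=u_2(s_0)-u_2(T)>0$, and take $z_1=z^\eta$ with $\eta<\eta^*$. We have $\hat u(T)\le u_2(T)$ and $m=u_2-\Delta/2$. Also $\int_0^{s_0}\Delta\,ds\ge\omega(s_0)/(2\theta)$. Thus (5.1) gives

$$\frac{\hat u(T)}\theta\big(C_2(T)-C_1(T)\big)\le-\frac{\varepsilon_0}{2\theta}\,\omega(s_0)+\frac12\int_0^T\Delta^2ds.\tag{5.4}$$

The derivative of $u^2$ with respect to $z^2$ is $\theta^2b/(z+b)^3$. Since $z_2\le\theta\sqrt\tau$ and $0<\beta(0+)\le\beta\le\beta(T)$, the mean value theorem gives

$$\frac{c_0}\tau\le\frac{\omega'}\omega\le\frac{c_1}\tau,$$

with positive constants $c_0,c_1$ independent of $\eta$. Hence $\omega(s_0)\ge(s_0/T)^{c_1}\omega(T)$, and $\omega(s)\le(s/T)^{c_0}\omega(T)$ for all $s$. Moreover, $\Delta\le\theta$ and $\Delta\le\omega'/u_2(T)$. So for every $s\in(0,T)$,

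$$\int_0^T\Delta^2\le\frac{\omega(T)}{u_2(T)}\Big(\theta\,(s/T)^{c_0}+\sup_{[s,T]}\Delta\Big).$$

For fixed $s$, the supremum tends to zero as $\eta\uparrow\eta^*$. Thus $\int_0^T\Delta^2=o(\omega(T))$, and (5.4) is negative for $\eta$ close to $\eta^*$. The last assertion follows from (i). ∎

**Example 5.3.** Let $b=\beta\sqrt\tau$ with a constant $\beta\in(0,\theta)$. The constant $k=\theta-\beta$ solves (5.3), and the proof of (ii) shows that it is maximal. So

$$\pi=\frac{1-\beta/\theta}{a}\,\pi^M$$

is uniformly optimal for every such $\beta$. Example 4.17 of WXZ proves this for $\beta=\theta/2$. In contrast, for $b=\beta\sqrt\tau\,(1+\varepsilon\tau)$ with any $\varepsilon>0$, there is a continuum of DSESes and none is uniformly optimal. ◊

**Remark 5.4.** The numerical experiment in the arXiv version of WXZ reports interior optima for $b=\beta\sqrt\tau$. Theorem 5.2(ii) rules these out. A possible cause is that the maximal solution is approximated there by imposing a small terminal variance $\varepsilon$. Scaling and linearization of (5.3) show that the resulting error is of order $\varepsilon^{1-\beta/\theta}$, which is $\varepsilon^{0.08}$ for $\beta=0.92\theta$.

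## 6 Concluding Remarks

Two exponents govern deterministic equilibria under time-variant weighting. The exponent $1/2$ concerns the decay of first-order risk aversion at maturity. In regime (A+) it decides participation, through the test of Theorem 3.2. In the setting of Section 5 it also marks the boundary for uniform optimality. The exponent $1/3$ concerns regularity before maturity. It decides whether the second-order condition is guaranteed to persist.

We have not treated the degenerate case in which neither (A+) nor (A−) holds, sign-changing $b$ with $\gamma>0$, or optimal equilibria beyond (2.4). All our results concern deterministic strategies.

## Appendix A. ODE (2.2) near Maturity

Condition (A+) is assumed throughout this appendix. For a solution $z$, write $g=D(\tau,z(\tau))$. For any continuous $c>0$,

$$\Big(\frac{E_c}z\Big)'=\frac{\theta^2}2\,\frac{E_c}z\Big(\frac1{c^2}-\frac1{g^2}\Big).\tag{A.1}$$

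**Lemma A.1.** *If $b\ge0$ near $0$ and a positive solution exists, then $b$ has a majorant in $\mathcal P$.*

*Proof.* Near $0$ we have $g\ge b+a_0z$. Put $c=(b+g)/2$ there, and extend $c$ to a positive continuous function on $(0,T]$. Near $0$,

$$c\ge b,\qquad g/2\le c\le g,\qquad g-c\ge a_0z/2.$$

Convexity gives $c^{-2}-g^{-2}\ge2(g-c)/g^3\ge a_0z/(8c^3)$. By (A.1),

$$\Big(\frac{E_c}z\Big)'\ge\frac{a_0\theta^2}{16}\,\frac{E_c}{c^3}.$$

Since $E_c/z$ is positive, integration shows that $I(c)<\infty$. Since $E_c/z$ is increasing near $0$, we also have $E_c=O(z)$, and so $E_c(0+)=0$. ∎

**Lemma A.2.** *Let $c\in\mathcal P$. Suppose that a solution on $[s_1,s_2]$ has its graph in $\mathcal Q$, and that $c\ge b$ on this interval. Then*

$$\frac{E_c(s_2)}{z(s_2)}-\frac{E_c(s_1)}{z(s_1)}\le\theta^2a_1I(c).$$

*Proof.* We have $0<g\le c+a_1z$, so $c^{-2}-g^{-2}\le2a_1z/c^3$. Now integrate (A.1). ∎

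**Lemma A.3.** *Suppose that $b\le0$ near $0$ and $|D_{zz}|\le L$ on $\mathcal Q$. Then any two solutions on an interval $(0,s)$ that vanish at $0+$ coincide.*

*Proof.* On $\mathcal Q$, for $z>0$, write

$$q=\frac Dz=\frac bz+\bar a,\qquad\bar a(\tau,z)=\int_0^1D_z(\tau,vz)\,dv.$$

Then $a_0\le\bar a\le a_1$ and $|\bar a_z|\le L$. The equation is $(z^2)'=\theta^2q^{-2}$. Near $0$ we have $0<q\le a_1$ along each solution, so $z\ge\theta\sqrt\tau/a_1$.

For small $\tau$ we have $q_z=|b|/z^2+\bar a_z$. If $0<q\le a_0/2$, then $|b|/z\ge a_0/2$, so $q_z\ge0$ for small $z$. If $q>a_0/2$, then $\partial_z(q^{-2})\le16L/a_0^3$. Thus $\partial_z(q^{-2})$ is bounded above on the part of $\mathcal O$ near $(0,0)$.

Distinct solutions are strictly ordered, say $z_1<z_2$. Near $0$ the region between them lies in $\mathcal O$, because $D_z>0$. So $\omega=z_2^2-z_1^2$ satisfies, for some constants $c_2,c_3$,

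$$\omega'\le c_2(z_2-z_1)=\frac{c_2\,\omega}{z_1+z_2}\le\frac{c_3\,\omega}{\sqrt\tau}.$$

Since $\omega(0+)=0$, Gronwall's inequality gives $\omega=0$ near $0$, a contradiction. ∎

## Appendix B. ODE (2.2) near the Zeros of $D$

**Lemma B.1.** *Suppose that Assumption 4.1 holds. Let $\tau_*,z_*>0$ satisfy $D(\tau_*,z_*)=0$, and put $\chi=D_z(\tau_*,z_*)$. If $\chi>0$, no solution tends to $z_*$ as $\tau\uparrow\tau_*$. If $\chi<0$, no solution tends to $z_*$ as $\tau\downarrow\tau_*$.*

*Proof.* Suppose that $z$ is such a solution. Put $g=D(\tau,z(\tau))$ and $\rho=|\tau-\tau_*|$. Since $z$ is increasing, in both cases

$$0<g(\tau)=D(\tau,z_*)-(|\chi|+o(1))\,|z(\tau)-z_*|.$$

Let $H$ be the left side of (4.1) at $(\tau_*,z_*)$, and let $N=\limsup g/\rho^{1/3}$. Then $0\le N\le H<\infty$. For any $N'>N$, integrating $z'=\theta^2z/(2g^2)$ gives

$$|z(\tau)-z_*|\ge(1-o(1))\,\frac{3\theta^2z_*}{2N'^2}\,\rho^{1/3}.$$

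Hence $N\le H-3\theta^2z_*|\chi|/(2N'^2)$. Letting $N'\downarrow N$ shows that $N>0$ and

$$H\ge\frac N2+\frac N2+\frac{3\theta^2z_*|\chi|}{2N^2}\ge\frac32\big(3\theta^2z_*|\chi|\big)^{1/3},$$

by the arithmetic–geometric mean inequality. This contradicts (4.1). ∎

**Lemma B.2.** *Let $\gamma\le0$, and suppose that Assumption 4.1 holds and that $M(\tau)=\sup_{0<s\le\tau}\max\{-b(s),0\}$ is finite. The solution starting at any $(s,\zeta)\in\mathcal O$ exists on $[s,T]$ and satisfies*

$$z(\tau)^2\le\max\{\zeta,2M(\tau)\}^2+4\theta^2\tau.\tag{B.1}$$

*Proof.* Since $D_z\ge1$, we have $D\ge z+b$. At any time up to $\tau$ at which $z\ge2M(\tau)$, we therefore have $D\ge z/2$ and $(z^2)'\le4\theta^2$. This gives (B.1) on the interval of existence.

The solution is thus increasing and bounded, and has a positive limit at the right end of that interval. By Lemma B.1, $D$ is positive at the limit point. So the solution extends to $[s,T]$. ∎
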